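\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{property}{}
\renewcommand{\theproperty}{P\arabic{property}}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{A complete criterion for measuring path-specific causal influence in the presence of unmeasured confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

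\begin{document}
\maketitle

\begin{abstract}
Path-specific effects are often unidentified. A recent approach replaces them by identified parameters that need only vanish when the path operates in no individual, and have the right sign when it operates in one direction in everyone. We determine when such a parameter exists, taking the direction of a path to be the product of the directions of its edges. For every acyclic graph with unmeasured confounders, every directed path, all finite state spaces, and every set of variables open to experiment, we give a necessary and sufficient graphical criterion that can be checked in polynomial time. When it holds we construct a parameter that is non-zero at almost every data distribution, even if the total effect is unidentified. When it fails, every distribution in an open set is generated both by a model in which the path only raises the outcome and by one in which it only lowers it, so no change of estimand can help. If the requirement on the sign is dropped, the existence problem becomes NP-hard.
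\end{abstract}

\section{Introduction}

Path analysis seeks to learn whether a cause acts on an outcome through a given chain of variables, and in which direction. In linear models the answer is a product of path coefficients \citep{wright}. Its usual non-parametric counterpart is the natural path-specific effect \citep{pearl}. That effect is unidentified in the presence of a recanting witness \citep{avin} or, when there are hidden variables, a recanting district \citep{shpitser}.

One response is to change the estimand, as with randomized interventional effects \citep{vvr}. \citet{miles} argued that a substitute should satisfy a sharp null criterion and a monotonicity criterion, and showed that these effects satisfy neither. \citet{diaz} formulated the two criteria for paths. He proposed identified measures for a graph with an intermediate confounder, based on interventions on the information sent along edges. These measures were developed by \citet{vo}, and their signs were compared with those of natural effects by \citet{le} and by \citet{levis}, who also derived sharp bounds. All of this work on paths assumes that the confounders are measured. The assumption is especially doubtful for the non-manipulable causes that motivate information interventions, since such causes cannot be randomized.

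This article asks how far a change of estimand can go: in which causal graphs does \emph{some} identified parameter detect a mechanism and report its direction? Completeness theorems for identification \citep{sp,shpitser} do not decide this, because two models may disagree on the size of an effect and agree on its sign. There are results for particular graphs. Certain indirect effects tolerate certain hidden confounders \citep{fulcher,milesetal}, a monotone instrument can reveal the sign of a monotone effect \citep{cw}, and randomizing both treatment and mediator need not reveal the sign of the average indirect effect \citep{imai}. Related questions are the testing of full mediation \citep{kwon} and the identification of edge signs in linear stochastic systems \citep{seeventer}. We know of no general answer.

We give one, which we call the \emph{isolation criterion}. It covers arbitrary unmeasured confounding, paths of any length, and experiments on any chosen set of variables. Its necessity is proved against all functions of the data distribution, with no restriction on their form or smoothness. Identification of the total effect turns out to be neither necessary nor sufficient. In the graph of \citet{diaz}, for example, all three indirect paths can be measured under arbitrary confounding of treatment and outcome.

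We borrow several tools. Signed edges are adapted from \citet{vr}. The kernels $Q[B]$ are those of \citet{tian}, reachable sets come from \citet{nested}, and our coordinates for the data are a version of those of \citet{er}. Our counterexamples use parities along trees of hidden variables, as in \citet{sp}, and perturb the uniform distribution, as in \citet{evans}. The new step is a perturbation on several scales that reverses a path while keeping each of its edges monotone in every individual and leaving the data distribution unchanged.

We set up the model in \S\ref{sec:model} and state the requirements on a measure in \S\ref{sec:measure}. The criterion and the main theorem are in \S\ref{sec:main}, and their consequences for mediation analysis in \S\ref{sec:impl}. In \S\ref{sec:test} we drop the requirement on the sign, and \S\ref{sec:disc} discusses limitations. Proofs are in the appendices.

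\section{Causal model, data, and notation}\label{sec:model}

Let $G$ be a graph on a finite set $V$ with directed edges, which form no cycle, and bidirected edges, which represent unmeasured confounding. The variable $X_v$ takes values in $\{0,\ldots,n_v-1\}$, where $n_v\geq2$, and we call $n_v-1$ its \emph{top} value. The words \emph{connected} and \emph{component} always refer to the bidirected edges within the set in question. A \emph{sink} of $B\subseteq V$ is a vertex of $B$ with no child in $B$.

A model is a system $X_v=f_v(X_{\pa(v)},U_v)$, $v\in V$. We suppress the exogenous variable $U_v$ and regard $f_v$ as a random function. An \emph{individual} is a realization of $(f_v)_{v\in V}$. For $B\subseteq V$ let
\[
Q[B](x)=\P\{f_v(x_{\pa(v)})=x_v\text{ for all }v\in B\}.
\]
This is the distribution of $X_B$ when the other variables are set to $x_{V\setminus B}$. We make two assumptions.

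\begin{assumption}[Independence]\label{a:ind}
If $B$ and $B'$ are disjoint and no bidirected edge joins them, then $(f_v)_{v\in B}$ and $(f_v)_{v\in B'}$ are independent.
\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
$Q[V](x)>0$ for all $x$.
\end{assumption}

Assumption \ref{a:ind} holds whenever the confounding is produced by independent hidden variables. Our counterexamples need only one hidden variable for each bidirected edge, so the results also hold in that smaller class of models.

Let $R\subseteq V$ be the set of manipulable variables. As in \citet{bp}, the \emph{data} are the distributions $Q[V\setminus I]$ for all $I\subseteq R$. An observational study has $R=\emptyset$. A set is \emph{reachable} if it is obtained from some $V\setminus I$, $I\subseteq R$, by repeatedly deleting a sink or a component.

\begin{lemma}[Closure]\label{lem:closure}
Given $J\subseteq V$, start from $V\setminus(R\setminus J)$ and delete sinks outside $J$ and components disjoint from $J$ until none remain. The result, denoted $\cl J$, is the smallest reachable set containing $J$. Every vertex of $\cl J\setminus J$ is an ancestor of a vertex of $J$.
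\end{lemma}

The data satisfy equality constraints, so we need free coordinates to speak of open sets of distributions. Let $\I$ be the family of non-empty connected reachable sets. A function is \emph{centered} in $x_v$ if its sum over $x_v$ is zero. Let $\W_D$ be the space of functions of $x_{D\cup\pa(D)}$ that are centered in every sink of $D$. Let $\Gamma_D$ be the projection that subtracts the uniform average over each sink of $D$ in turn. Put
\[
\bar Q[B]=Q[B]\prod_{v\in B}n_v,\qquad \xi_D=\Gamma_D\bar Q[D],\qquad \xi=(\xi_D)_{D\in\I}\in\W=\bigoplus_{D\in\I}\W_D .
\]

\begin{lemma}[Coordinates]\label{lem:coord}
For reachable $B$, the kernel $Q[B]$ is a rational function of the data. It is also a polynomial function of $\xi$, even without \ref{a:pos}. The values of $\xi$ generated by models include a non-empty open subset of $\W$.
\end{lemma}

Thus $\xi$ and the data determine each other smoothly. The terms ``open'' and ``almost every'' refer to the topology and Lebesgue measure of $\W$.

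\section{Measuring the influence transferred along a path}\label{sec:measure}

Fix a directed path $\pi:A=v_0\to v_1\to\cdots\to v_\ell=Y$. Write $\Pi=\{v_1,\ldots,v_\ell\}$, which excludes $A$, and let $v^-$ be the predecessor of $v\in\Pi$ on the path. Let $c_j$ be a value of the parents of $v_j$ other than $v_{j-1}$. Sending the \emph{side inputs} $c=(c_1,\ldots,c_\ell)$ along the other edges into $\Pi$, and $a$ along the first edge of $\pi$, is an information intervention with outcome
\[
Y_\pi(a;c)=f_{v_\ell}(\cdot,c_\ell)\circ\cdots\circ f_{v_1}(\cdot,c_1)(a).
\]

\begin{definition}[Sign of a path in an individual]
The edge $v^-\to v$ has sign $0$ if $f_v$ does not depend on $x_{v^-}$. Otherwise it has sign $1$ (respectively $-1$) if $f_v$ is non-decreasing (non-increasing) in $x_{v^-}$ at all values of the other parents, and its sign is undefined if neither holds. For $J\subseteq\Pi$, put $S_J=0$ if some edge $v^-\to v$ with $v\in J$ has sign $0$. Otherwise $S_J$ is the product of the signs of these edges, and is undefined if one of them is.
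\end{definition}

A \emph{measure} is any real function $\theta$ of the data. We consider three properties.

\begin{property}[Sharp null criterion]\label{p:null}
$\theta=0$ in every model where $S_\Pi=0$ almost surely.
\end{property}

\begin{property}[Monotonicity criterion]\label{p:mono}
$\theta\geq0$ in every model where $S_\Pi\in\{0,1\}$ almost surely, and $\theta\leq0$ in every model where $S_\Pi\in\{0,-1\}$ almost surely.
\end{property}

\begin{property}[Informativeness]\label{p:inf}
$\theta\neq0$ at almost every data distribution.
\end{property}

A measure is \emph{valid} if it satisfies \ref{p:mono}, which implies \ref{p:null}. Under the null, different individuals may lack different edges. Under monotonicity, the signs of the edges may vary between individuals, and only their product is restricted. Property \ref{p:inf} rules out vacuous measures such as $\theta\equiv0$.

Monotonicity can also be stated without reference to single edges. Call $\theta$ \emph{strongly valid} if $\theta\geq0$ whenever, almost surely, $Y_\pi(\cdot;c)$ is non-decreasing for all $c$, and $\theta\leq0$ in the non-increasing case.

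\begin{proposition}\label{prop:strong}
If $S_\Pi\in\{0,1\}$, then $Y_\pi(\cdot;c)$ is non-decreasing for every $c$. The converse holds if the mediators $v_1,\ldots,v_{\ell-1}$ are binary. The same is true with the directions reversed. Hence strong validity implies validity, and the two coincide for binary mediators.
\end{proposition}

\begin{remark}\label{rem:versions}
The null in \ref{p:null} is the path version of the ``sharper'' null of \citet{miles}. \citet{diaz} imposes constancy or monotonicity of $Y_\pi(\cdot;c)$ only at side inputs given by the individual's own nested counterfactuals. His criteria therefore demand at least as much as strong validity. Our impossibility result applies to all three versions. Our existence results concern validity and strong validity, and we do not claim them for his version.
\end{remark}

\section{Existence of valid measures}\label{sec:main}

\subsection{The isolation criterion}

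We call the components of $\Pi$ \emph{blocks}. By \ref{a:ind}, the structural functions of different blocks are mutually independent.

\begin{definition}[Isolation]
A non-empty union of blocks $J$ is \emph{isolated} if, for every $v\in J$,
\begin{itemize}
\item[(I1)] $v$ is the only child of $v^-$ in $\cl J$, and
\item[(I2)] $v^-\notin\cl J\setminus J$.
\end{itemize}
The path satisfies the \emph{isolation criterion} if every block lies in an isolated set.
\end{definition}

Informally, $\cl J$ is the smallest subsystem containing $J$ that the data describe separately from the rest. Condition (I1) says that information cannot bypass an edge of the path inside this subsystem. Condition (I2) says that the points where the path enters $J$ are external inputs to it.

The criterion is checked by running the following procedure from each block $K$, starting with $J=K$.
\begin{enumerate}
\item If $J$ is isolated, return $J(K)=J$.
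\item If some $v\in J$ violates (I1), or has $v^-=A\in\cl J$, report failure.
\item Otherwise some $v\in J$ has $v^-\in(\Pi\cap\cl J)\setminus J$. Add the block of $v^-$ to $J$ and go to step 1.
\end{enumerate}

\begin{proposition}\label{prop:alg}
The isolation criterion holds if and only if no run fails. In that case there is a family $\mathcal J$ of isolated sets such that each block lies in an odd number of them. Both the decision and the construction of $\mathcal J$ take time polynomial in $|V|$.
\end{proposition}

\subsection{Construction of a measure and completeness of the criterion}

Let $J$ be isolated and $D=\cl J$. Split $J$ into maximal \emph{runs} of consecutive vertices of $\pi$, say $k$ of them. The \emph{entry} $s_i$ of run $i$ is the predecessor of its first vertex, and its \emph{exit} $t_i$ is its last vertex. The entries lie outside $D$ by (I2). Let $\Delta_s$ denote the value at the top level of $x_s$ minus the value at $x_s=0$. Fix all variables outside $D$ other than the entries at reference values, and define
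\begin{equation}\label{eq:theta}
\theta_J=\Delta_{s_1}\cdots\Delta_{s_k}\sum_{x_D:\ x_{t_1},\ldots,x_{t_k}\text{ top}}Q[D](x),
\qquad\qquad
\theta=\prod_{J\in\mathcal J}\theta_J .
\end{equation}
These quantities are identified by Lemma~\ref{lem:coord}.

\begin{theorem}[Completeness of the isolation criterion]\label{thm:main}
For any $G$, $R$, $\pi$, and numbers of levels $n_v\geq2$, a valid and informative measure exists if and only if $\pi$ satisfies the isolation criterion. More precisely:
\begin{itemize}
\item[(i)] If the criterion holds, the measure $\theta$ in \eqref{eq:theta} is valid and informative.
\item[(ii)] If it fails, there is a non-empty open set $O\subseteq\W$ such that each $\xi\in O$ is generated by two models. In the first, $S_\Pi\in\{0,1\}$ almost surely and $\P(S_\Pi=1)>0$. In the second, $S_\Pi\in\{0,-1\}$ almost surely and $\P(S_\Pi=-1)>0$. Every valid measure therefore vanishes on $O$.
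\end{itemize}
\end{theorem}

The theorem can be read without reference to estimands. Suppose an investigator knows that the path acts in a single direction. Under the criterion, the data distribution reveals that direction outside a null set. Otherwise there is an open set of distributions on which it does not.

\begin{example}[Overlapping subsystems]\label{ex:overlap}
Let $R=\emptyset$ and $\ell=5$. Add to the path the edges $v_1\to v_5$, $b\to v_2$, $b'\to v_5$, and
\[
v_2\leftrightarrow b\leftrightarrow v_1\leftrightarrow v_4\leftrightarrow b'\leftrightarrow v_5 .
\]
Writing $j$ for $v_j$, the procedure returns $\{1,4\}$, $\{1,2,4\}$, $\{3\}$, and $\{1,4,5\}$. No isolated set contains both $2$ and $5$, as both are children of $v_1$. Since an isolated set containing either must contain $1$, the path cannot be partitioned into isolated sets. Nevertheless
$\theta_{\{1,2,4\}}\theta_{\{1,4,5\}}\theta_{\{1,4\}}\theta_{\{3\}}$
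is valid. The third factor corrects the sign for the block that the first two count twice.
\end{example}

In simpler cases the measure can be put on the scale of the outcome. Suppose that $\Pi$ is partitioned into isolated sets $J_1,\ldots,J_k$, each a single run, listed in the order of the path. Let $P_i(x,x')$ be the probability under $Q[\cl{J_i}]$ that the exit of $J_i$ equals $x'$, when its entry is $x$ and the other variables outside $\cl{J_i}$ are at reference values. With $a_1$ the top value of $A$, put
\begin{equation}\label{eq:psi}
\psi=\sum_y y\,\{(P_1\cdots P_k)(a_1,y)-(P_1\cdots P_k)(0,y)\}.
\end{equation}

\begin{proposition}\label{prop:psi}
There is a random vector $C$ of side inputs, possibly dependent on the individual, such that $\psi=\E\{Y_\pi(a_1;C)-Y_\pi(0;C)\}$. The measure $\psi$ is strongly valid and informative.
\end{proposition}

If $\ell\leq2$, any cover of $\Pi$ by isolated sets contains such a partition. The isolation criterion is thus also necessary and sufficient for strong validity when there is at most one mediator, when the mediators are binary, and in the setting of Corollary~\ref{cor:ordered} below.

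\section{Implications for mediation analysis and experimental design}\label{sec:impl}

\begin{coro}[Ordered mediators]\label{cor:ordered}
Let $R=\emptyset$, let $V$ be totally ordered, and suppose that $u\to v$ whenever $u<v$. A valid and informative measure for $\pi$ exists if and only if
\begin{itemize}
\item[(a)] no bidirected edge joins two vertices of $\Pi$, and
\item[(b)] for each $v\in\Pi$, the component of $v$ in $\{w:w\leq v\}$ contains no $w$ with $v^-\leq w<v$.
\end{itemize}
In that case \eqref{eq:psi} applies with $J_i=\{v_i\}$.
\end{coro}

\begin{example}[Intermediate confounding]
Take the order $A<Z<M<Y$ of \citet{diaz}, within a stratum of the baseline covariates. A path has a valid and informative measure exactly when the bidirected edges are contained in one of the sets in its row.
\begin{center}
\begin{tabular}{l|l}\hline
Path & Largest sets of bidirected edges allowed\\\hline
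$A\to Y$ & $\{A\leftrightarrow Z,\ A\leftrightarrow M,\ Z\leftrightarrow M\}$\\
$A\to Z\to Y$ & $\{A\leftrightarrow Y,\ Z\leftrightarrow M\}$ or $\{A\leftrightarrow M,\ Z\leftrightarrow M\}$\\
$A\to Z\to M\to Y$ & $\{A\leftrightarrow Y\}$ or $\{A\leftrightarrow M\}$\\
$A\to M\to Y$ & $\{A\leftrightarrow Z,\ A\leftrightarrow Y,\ Z\leftrightarrow Y\}$\\\hline
\end{tabular}
\end{center}
If $A\leftrightarrow Y$ is the only bidirected edge, the total effect is unidentified, yet every indirect path has a measure. For $A\to Z\to M\to Y$ with binary $A$ and reference values $a^\star,z^\star$, it is
\[
\psi=\sum_{z,m}\{\p(z\mid A=1)-\p(z\mid A=0)\}\,\p(m\mid a^\star,z)\sum_a\p(a)\,\E(Y\mid a,z^\star,m).
\]
If instead $M\leftrightarrow Y$ is the only bidirected edge, the total effect is identified and none of the four paths has a measure.
\end{example}

Call an edge $v^-\to w$ a \emph{confounded shortcut} if $w\neq v$ lies in the block of $v$.

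\begin{coro}[Limits of experiments on nodes]\label{cor:exp}
If $\pi$ has a confounded shortcut, then no valid and informative measure exists, whatever $R$ and the rest of the graph may be. If it has none and $R=V$, such a measure exists.
\end{coro}

For instance, when $A\to Y$ and $M\leftrightarrow Y$ are both present, no collection of instruments, proxies, or randomized interventions on nodes yields a valid and informative measure for $A\to M\to Y$. An audit experiment, in the sense of \citet{diaz}, is more powerful. Randomizing the message sent along a shortcut replaces that edge by an edge from a new root, which removes the obstruction.

\section{Testing for a mechanism without learning its direction}\label{sec:test}

Call $\pi$ \emph{testable} if some measure satisfies \ref{p:null} and \ref{p:inf}. Equivalently, the data distributions compatible with the sharp null have measure zero. The isolation criterion implies testability, but the converse fails. In the graph $Z\to A\to Y$, $A\leftrightarrow Y$, with $R=\emptyset$, the path $A\to Y$ violates the criterion, while the covariance of $Z$ and $Y$ satisfies \ref{p:null} and \ref{p:inf}.

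Along a longer path, instruments for different edges can conflict. As a result, testability has no polynomial-time criterion unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness of testability]\label{thm:np}
Deciding whether a given path in a given graph is testable is NP-hard, even when all variables are binary and $R=\emptyset$.
\end{theorem}

\citet{kumor} proved that searching for certain instrumental sets in linear models is NP-hard, also by encoding conflicts with bidirected edges. Theorem~\ref{thm:np} concerns the existence of a measure of any form.

\section{Discussion}\label{sec:disc}

Replacing a path-specific effect by a parameter with the right null and sign properties removes some obstacles to mediation analysis and leaves others in place. Theorem~\ref{thm:main} separates the two. A recanting witness alone is never an obstacle, since in a graph without bidirected edges every vertex of $\Pi$ forms an isolated set. A confounded shortcut always is. The cases in between are decided by the closures of the blocks.

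The results have limits. The existence proof uses the cross-world independence in \ref{a:ind}, and the criteria it meets are less demanding than those of \citet{diaz}, as explained in Remark~\ref{rem:versions}. The measures treat one path at a time and do not decompose the total effect, and the magnitude of \eqref{eq:theta} should not be read as an effect size. The impossibility result gives an open set on which the direction is undetermined; at other distributions, bounds may still determine it. We have not treated continuous variables or sets of paths.

\appendix

\section{Proofs of the results}

\subsection{Lemmas~\ref{lem:closure} and \ref{lem:coord}}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $D$ be a result of the deletions. It is reachable and contains $J$. Each of its components meets $J$, and $D\setminus J$ contains no manipulable vertex and no sink of $D$. Following children within $D$ therefore leads from any vertex to $J$.

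Let $V\setminus I=B_0\supset\cdots\supset B_m\supseteq J$ be any sequence of deletions of sinks and components, with $I\subseteq R$. Since $I\cap J=\emptyset$, we have $D\subseteq B_0$. Suppose $D\subseteq B_i$. The part deleted next is disjoint from $J$. If it is a sink of $B_i$, it is not in $D$, as it would be a sink of $D$ outside $J$. If it is a component of $B_i$, it misses $D$, as it would otherwise contain a component of $D$ and meet $J$. By induction $D\subseteq B_m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
If $v$ is a sink of $B$, then $\sum_{x_v}Q[B]=Q[B\setminus\{v\}]$. By \ref{a:ind}, $Q[B]$ is the product of the kernels of the components of $B$. Order $B$ topologically, with initial segments $B_{<v}$ and $B_{\leq v}$. Their kernels are obtained from $Q[B]$ by summation. For a union $B'$ of components of $B$, the product property and telescoping give
\[
Q[B']=\prod_{v\in B'}Q[B_{\leq v}]/Q[B_{<v}].
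\]
The denominators are at least $Q[V]>0$. This proves the first claim.

For the second we use induction on $|B|$, with $Q[\emptyset]=1$. If $B$ is disconnected, its components are smaller reachable sets. If $B\in\I$, then
\[
\xi_B=\sum_{T}(-1)^{|T|}\bar Q[B\setminus T],
\]
where $T$ ranges over sets of sinks of $B$. This expresses $\bar Q[B]$ through $\xi_B$ and the kernels of smaller reachable sets. The last claim follows from Lemma~\ref{lem:open} below, applied to the model with no links.
\end{proof}

\subsection{Propositions~\ref{prop:strong} and \ref{prop:alg}}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
A composition is constant if one of its maps is, and the directions of monotone maps multiply. This gives the first claim.

For the converse, which is immediate if $\ell=1$, suppose that $\ell\geq2$ and no edge has sign $0$. Choose any non-constant section $f_{v_j}(\cdot,c_j)$ for each $j$. For $j\geq2$ the section has a two-point domain and is strictly monotone. The composition is non-decreasing, so the first section is monotone too, and the product of the directions is $1$. Changing one section at a time shows that all non-constant sections of $f_{v_j}$ have the same direction. Hence $S_\Pi=1$.
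\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
By Lemma~\ref{lem:closure}, $J\subseteq J^\star$ implies $\cl J\subseteq\cl{J^\star}$. Suppose the current set $J$ lies in an isolated set $J^\star$. Then step 2 cannot report failure, and any block added in step 3 lies in $J^\star$ by (I2). So the run from $K$ succeeds exactly when $K$ lies in an isolated set, and $J(K)$ is then the smallest such set. A run computes at most $\ell$ closures.

If all runs succeed, then $K\subseteq J(K')$ if and only if $J(K)\subseteq J(K')$. List the distinct sets $J(K)$ by non-increasing size. Whether a listed set contains $K$ depends only on $J(K)$, and no set listed after $J(K)$ contains $K$. Go down the list, and select $J(K)$ when an even number of the sets already selected contain $K$. The selected sets form $\mathcal J$.
\end{proof}

\subsection{Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:psi}}

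\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $J$ be isolated and $D=\cl J$. The sum in \eqref{eq:theta} is the probability that all exits are at their top values when the equations in $D$ are solved given $x_{V\setminus D}$. Modify these equations by sending the top value along every edge that leaves an exit. This does not change the event, because a solution of either system with all exits at the top solves the other, and solutions are unique.

By (I1), an entry, or a vertex of $J$ that is not an exit, has no child in $D$ except its successor in $J$. In the modified system, every edge into $D$ other than the edges $v^-\to v$, $v\in J$, therefore carries a reference value, a top value, or the value of a vertex of $D\setminus J$. By induction in a topological order, none of these depends on the entries. Thus $X_{t_i}=h_i(x_{s_i})$, where $h_i$ composes the functions $f_v$ along run $i$ at side inputs that do not depend on the entries. It follows that
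\begin{equation}\label{eq:rep}
\theta_J=\E\prod_{i=1}^k\big[1\{h_i(\text{top})=\text{top}\}-1\{h_i(0)=\text{top}\}\big].
\end{equation}
The product is $0$ when $S_J=0$, and is $0$ or $S_J$ when $S_J=\pm1$.

Suppose that $S_\Pi\in\{0,e\}$ almost surely, where $e=\pm1$. If some block has $S_K=0$ almost surely, then $\theta_J=0$ for any $J\in\mathcal J$ containing $K$, so $\theta=0$. Otherwise each $S_K$ has a possible value other than $0$, where we count ``undefined'' as a value. The $S_K$ are independent, so every combination of their possible values has positive probability. Hence none can be undefined, each has a single non-zero value $e_K$, and $\prod_Ke_K=e$. By \eqref{eq:rep}, $\theta_J\prod_{K\subseteq J}e_K\geq0$. Multiply over $J\in\mathcal J$. Each block occurs an odd number of times, so $e\theta\geq0$.

By Lemma~\ref{lem:coord}, $\theta$ is a polynomial in $\xi$, and this polynomial gives its value even without \ref{a:pos}. Take a deterministic model in which each $v\in\Pi$ is at the top if $v^-$ is, and equals $0$ otherwise. There \eqref{eq:rep} gives $\theta=1$. The polynomial is therefore non-zero, and its zero set is null.
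\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psi}]
By Lemma~\ref{lem:closure}, every other vertex of $\cl{J_i}$ is an ancestor of the exit of $J_i$. The exit thus has no child in $\cl{J_i}$, and the modification in the preceding proof changes nothing. Hence $P_i(x,\cdot)$ is the distribution of $h_i(x)$, where $h_i$ composes the functions along $J_i$ at side inputs that do not depend on $x$.

Evaluate $h_1,\ldots,h_k$ in $k$ independent individuals, and let $C$ collect their side inputs. Then $h_k\circ\cdots\circ h_1(a)$ has distribution $(P_1\cdots P_k)(a,\cdot)$. Take the functions in $J_i$ from individual $i$. Since blocks are independent, the assembled family $(f_v)_{v\in\Pi}$ is distributed as that of one individual, and for it $h_k\circ\cdots\circ h_1(a)=Y_\pi(a;C)$. This gives the formula and strong validity. Finally, $\psi$ is a polynomial in $\xi$ that is non-zero in the deterministic model above.
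\end{proof}

\subsection{Theorem~\ref{thm:main}(ii)}

\begin{proof}
We use the models built from links in Appendix~\ref{sec:aux}. Suppose that the run from $K_1$ adds the blocks $K_2,\ldots,K_m$, in this order, and then fails. Number the remaining blocks $K_{m+1},\ldots,K_q$. In this proof $J$ always denotes a union of blocks, possibly empty.

\medskip
\emph{Step 1: a dispensable edge.} We claim that if $K_1\subseteq J\subseteq D$ with $D$ reachable, then there is $v\in J$, whose block precedes all blocks outside $J$, such that
\begin{equation}\label{eq:free}
v^-\text{ has a child in $D$ other than $v$,}\qquad\text{or}\qquad v^-\in D\setminus J.
\end{equation}
Let $j\leq m$ be the largest index with $L=K_1\cup\cdots\cup K_j\subseteq J$. Then $\cl L\subseteq D$, and all blocks outside $J$ have index above $j$. If $j<m$, then $K_{j+1}$ is disjoint from $J$. It was added because some $v\in L$ has $v^-\in\cl L\cap K_{j+1}$, and this $v$ satisfies \eqref{eq:free}. If $j=m$, the vertex $v\in L$ that caused the failure satisfies \eqref{eq:free}, since $A\notin J$.

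\medskip
\emph{Step 2: the first model.} For small $\epsilon>0$ and $v\in K_j$, put $a_v=\epsilon^{(\ell+1)^{q-j}}$. Then
\begin{equation}\label{eq:scale}
a_v\leq\epsilon\prod_{w\in K_{j+1}\cup\cdots\cup K_q}a_w .
\end{equation}
Recall that $r_v=\chi_v(x_v)\chi_{v^-}(x_{v^-})$, and write $a_J=\prod_{v\in J}a_v$ and $r_J=\prod_{v\in J}r_v$. The model $\mathcal M^+$ has one link on each block, with factors $a_vr_v$. By Lemma~\ref{lem:links},
\[
\bar Q^+[D]=\sum_{J\subseteq D}a_Jr_J .
\]
Let $J\subseteq D$ and let $u$ be a sink of $D$. Then $u$ is not the predecessor of a vertex of $J$. So $r_J$ depends on $x_u$ through the single factor $\chi_u$ if $u\in J$, and not at all otherwise. Consequently
\begin{equation}\label{eq:proj}
\Gamma_Dr_J=r_J\ \text{ if $J$ contains all sinks of $D$,}\qquad \Gamma_Dr_J=0\ \text{ otherwise.}
\end{equation}

\medskip
\emph{Step 3: a second model with the same data.} Call $(D,J)$ \emph{admissible} if $D\in\I$, $K_1\subseteq J\subseteq D$, and $J$ contains all sinks of $D$. The model $\mathcal M^-$ has the links of $\mathcal M^+$, with the factor at one vertex of $K_1$ negated. It also has, for each admissible $(D,J)$, a correcting link on $D$ of weight $c_{D,J}a_Jr_J$. Its factors are chosen in Step 4.

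Every correcting link contains $K_1$. A family of disjoint links therefore includes at most one link meeting $K_1$, and its other members are links on blocks. Lemma~\ref{lem:links} gives $\bar Q^-[D]=\sum_{J\subseteq D}b_{D,J}a_Jr_J$, where $b_{D,J}=1$ if $K_1\not\subseteq J$, and otherwise
\[
b_{D,J}=-1+\sum_{D'\subseteq D}c_{D',J\cap D'} .
\]
The sum is over those $D'$ for which $J\cap D'$ is a union of blocks and $(D',J\cap D')$ is admissible. With the same convention, define recursively
\[
c_{D,J}=2-\sum_{D'\subsetneq D}c_{D',J\cap D'} .
\]
These constants do not depend on $\epsilon$, and they make $b_{D,J}=1$ for all admissible pairs. By \eqref{eq:proj}, $\Gamma_D\bar Q^-[D]=\Gamma_D\bar Q^+[D]$ for all $D\in\I$. The two models have the same $\xi$.

\medskip
\emph{Step 4: the factors of the correcting links.} Fix an admissible $(D,J)$ and take $v$ from Step 1. The function $r_J$ is a product of functions of one variable and is centered in the sinks of $D$. If $v^-\in D\setminus J$, its factor in $x_{v^-}$ is $\chi_{v^-}$, which is centered. In both cases of \eqref{eq:free}, Lemma~\ref{lem:factor} gives a link on $D$ with weight $r_J$ whose factor at $v$ does not depend on $x_{v^-}$.

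Put $\delta=\epsilon^{1/(2|V|)}$. For $w\in D\setminus\{v\}$, multiply the factor at $w$ by $\delta a_w$ if $w\in\Pi$, and by $\delta$ otherwise. Multiply the factor at $v$ by
\[
\lambda=\frac{c_{D,J}\,a_v}{\delta^{|D|-1}\prod_{w\in(D\cap\Pi)\setminus J}a_w}.
\]
The weight is now $c_{D,J}a_Jr_J$. All vertices in the last product belong to blocks after that of $v$, so \eqref{eq:scale} gives $|\lambda|\leq|c_{D,J}|\epsilon^{1/2}$. As $\epsilon\to0$ all factors tend to zero, so both models are well defined. Moreover, a correcting factor at $w\in\Pi$ either does not depend on $x_{w^-}$ or is $O(\delta a_w)$.

\medskip
\emph{Step 5: signs.} Fix $\epsilon$ so small that Lemma~\ref{lem:mono} applies at every vertex of $\Pi$ in both models. Let $\sigma_{K,v}$ be the hidden signs of the link on block $K$. Given all hidden signs, the edge into $v\in K$ has sign $0$ or $\sigma_{K,v}$, except that at the negated vertex of $\mathcal M^-$ it has sign $0$ or $-\sigma_{K,v}$. The edges are conditionally independent, so with positive probability none has sign $0$. Since $\prod_{v\in K}\sigma_{K,v}=1$, the models $\mathcal M^+$ and $\mathcal M^-$ have the stated sign properties.

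The inequality in Lemma~\ref{lem:mono} is strict, so these properties persist when sufficiently small links are added to either model. By Lemma~\ref{lem:open}, each of the two resulting families generates a neighborhood of the common $\xi$. Let $O$ be an open set in the intersection of the two neighborhoods that contains this point.
\end{proof}

\subsection{Corollaries~\ref{cor:ordered} and \ref{cor:exp}}

\begin{proof}
In Corollary~\ref{cor:ordered}, an isolated set cannot contain vertices $v<w$, since both are children of $v^-$. So the criterion holds exactly when every $\{v\}$, $v\in\Pi$, is a block and is isolated. The first requirement is (a). The closure $\cl{\{v\}}$ is the component of $v$ in $\{w:w\leq v\}$: delete the later vertices as sinks and then the other components, after which every remaining vertex other than $v$ has $v$ as a child. Conditions (I1) and (I2) then amount to (b).

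For Corollary~\ref{cor:exp}, a confounded shortcut violates (I1) for every $J$ containing the block concerned. If $R=V$, then $\cl J=J$, so a block without a confounded shortcut is isolated.
\end{proof}

\subsection{Theorem~\ref{thm:np}}

\begin{proof}
Let $H$ be an undirected graph whose vertices are partitioned into cliques $Z_1,\ldots,Z_m$, $m\geq2$. It is NP-hard to decide whether $H$ has an independent set meeting every $Z_i$. Indeed, a satisfiability instance gives one clique of literals for each clause, with edges between contradictory literals.

The graph $G$ has the vertices of $H$ and new vertices $u_i,b_i,y_i$ for $i\leq m$. Its directed edges are those of
\[
\pi:\ u_1\to y_1\to u_2\to y_2\to\cdots\to u_m\to y_m,
\]
together with $b_i\to y_i$ and $y_i\to y_{i+1}$. Its bidirected edges are the edges of $H$, the edges $y_i\leftrightarrow y_{i+1}$ and $u_i\leftrightarrow b_i\leftrightarrow y_i$, and $z\leftrightarrow u_i$ for $z\in Z_i$. The blocks are $K=\{y_1,\ldots,y_m\}$ and $\{u_i\}$, $i\geq2$. All variables are binary, so $\chi_v=\pm1$. Write $\chi_T=\prod_{v\in T}\chi_v$.

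\medskip
\emph{Suppose that $z_i\in Z_i$, $i\leq m$, form an independent set.} Put
\[
\tau=\E\Big[X_{y_m}\prod_{i=1}^m(X_{z_i}-\E X_{z_i})\Big].
\]
Assume that $S_K=0$ almost surely, and let $E_i$ be the event that $i$ is the first index for which $u_i\to y_i$ has sign $0$. The only child of $u_i$ is $y_i$. So $1_{E_i}X_{y_m}\prod_{j\neq i}(X_{z_j}-\E X_{z_j})$ is determined by the structural functions of all $y_j$ and $b_j$ and of the $u_j,z_j$ with $j\neq i$. By \ref{a:ind} it is independent of $X_{z_i}$. Summing over $i$ gives $\tau=0$. On the other hand, Lemma~\ref{lem:factor} gives a link on $\bigcup_i\{u_i,b_i,y_i,z_i\}$ whose weight is a small non-zero multiple of $\chi_{y_m}\prod_i\chi_{z_i}$. In the model with this link alone, $\tau\neq0$.

For $i\geq2$, no bidirected neighbor of $u_i$ is an ancestor of $u_i$. Hence $\cl{\{u_i\}}=\{u_i\}$, and this block is isolated. Under the sharp null, independence of the blocks forces one of them to have sign $0$ almost surely. So the non-zero polynomial $\tau\prod_{i\geq2}\theta_{\{u_i\}}$ vanishes under the null, and $\pi$ is testable.

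\medskip
\emph{Suppose that there is no such independent set.} Say that a connected set $C$ \emph{supports} $T$ if $T$ contains the sinks of $C$ and $T\subseteq C\cup\pa(C)$. Let $\mathcal T$ be the family of sets supported by some non-empty connected set. We claim that for each $T\in\mathcal T$ there are an index $i(T)$ and a link of weight $\chi_T$ whose factor at $y_{i(T)}$ is absent or does not depend on $x_{u_{i(T)}}$.

Take $C$ supporting $T$. We apply Lemma~\ref{lem:factor} in each of the following cases. If some $y_i\notin C$, or some $u_i\notin C\cup T$, the claim is immediate. If $K\subseteq C$ and some $u_i\in T$, then $C\cup\{u_i,b_i\}$ supports $T$, and the last assertion of the lemma applies.

In the remaining case $K\subseteq C$ and all $u_i\in C\setminus T$, and we may add all $b_i$ to $C$. Removing one $u_i$ creates no sink, because of the edge $y_{i-1}\to y_i$, and leaves $C\cup\pa(C)$ unchanged. It therefore suffices to find $i$ with $C\setminus\{u_i\}$ connected. If $C$ misses some $Z_i$, that index works. Otherwise $C$ contains adjacent $z\in Z_i$ and $z'\in Z_j$ with $i\neq j$. The clique $C\cap Z_i$ then remains attached to $K$ through $z'$, $u_j$, and $b_j$, so $i$ works. This proves the claim.

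Scale the factors of these links by a small positive constant, and multiply one factor of the link for $T$ by a parameter $t_T\in(-1,1)$. Put independent hidden labels, uniform on $\{1,\ldots,m\}$, on the edges $y_j\leftrightarrow y_{j+1}$. In the link for $T$, replace the factor at $y_j$ by zero unless all labels at $y_j$ equal $i(T)$. Given the labels, build the model as in Appendix~\ref{sec:aux}.

If $f_{y_j}$ depends on $x_{u_j}$, then the labels at $y_j$ have a common value different from $j$. Were this so for every $j$, all labels would have one value different from every $j$, which is impossible. These models therefore satisfy the sharp null. Applying Lemma~\ref{lem:links} given the labels shows that $\bar Q[V]$ is a polynomial in $t$ with
\[
\bar Q[V]=1+\sum_{T\in\mathcal T}d_Tt_T\chi_T+O(\|t\|^2),\qquad d_T>0 .
\]

Compare this with the family of Lemma~\ref{lem:open} around the model with no links. There the derivative of $w\mapsto\xi$ at $0$ is invertible. The derivative of $w\mapsto\bar Q[V]$ at $0$ is $w\mapsto\sum_Dw_D$, whose range lies in the span of $\{\chi_T:T\in\mathcal T\}$. Now $\xi$ is a smooth function of $\bar Q[V]$, so its differential at the uniform distribution maps this span onto $\W$. Hence $t\mapsto\xi$ is a submersion at $0$. The null models generate an open set, and $\pi$ is not testable.
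\end{proof}

\section{Auxiliary results}\label{sec:aux}

For each $v$, let $\chi_v(0)=-n_v(n_v-1)/2$ and $\chi_v(x)=x$ for $x\geq1$. This function is centered, strictly increasing, and nowhere zero. For $v\in\Pi$, put $r_v=\chi_v(x_v)\chi_{v^-}(x_{v^-})$.

A \emph{link} $\gamma$ consists of a non-empty connected set $C_\gamma$ and, for each $v\in C_\gamma$, a \emph{factor} $g_{\gamma,v}(x_v,x_{\pa(v)})$ that is centered in $x_v$. Its \emph{weight} is $g_\gamma=\prod_{v\in C_\gamma}g_{\gamma,v}$.

A finite family of links with $\sum_{\gamma:v\in C_\gamma}\|g_{\gamma,v}\|_\infty<1$ for every $v$ defines a model as follows. For each link choose a bidirected spanning tree of $C_\gamma$. Give the edges of all these trees independent uniform signs, drawn separately for each link. Let $\sigma_{\gamma,v}$ be the product of the signs at $v$ in the tree of $\gamma$, so that $\prod_{v\in C_\gamma}\sigma_{\gamma,v}=1$. Define the probability mass functions
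\[
\p_v(x_v\mid x_{\pa(v)},\sigma)=\frac1{n_v}\Big\{1+\sum_{\gamma:v\in C_\gamma}\sigma_{\gamma,v}\,g_{\gamma,v}(x_v,x_{\pa(v)})\Big\}.
\]
Let $f_v(x_{\pa(v)})$ be the quantile of $\p_v(\cdot\mid x_{\pa(v)},\sigma)$ at level $\eta_v$, where the $\eta_v$ are independent uniform variables, independent of the signs. The function $f_v$ depends only on $\eta_v$ and on signs carried by bidirected edges at $v$, and $\p_v>0$. So \ref{a:ind} and \ref{a:pos} hold.

\begin{lemma}\label{lem:links}
In this model $\bar Q[B]=\sum_{\mathcal F}\prod_{\gamma\in\mathcal F}g_\gamma$. The sum is over families $\mathcal F$ of links, including the empty family, whose sets $C_\gamma$ are pairwise disjoint and contained in $B$.
\end{lemma}

\begin{proof}
Expand $\bar Q[B]=\E\prod_{v\in B}(1+\sum_\gamma\sigma_{\gamma,v}g_{\gamma,v})$. In a given term, let $B_\gamma$ be the set of vertices that select $\gamma$. If $B_\gamma$ is a non-empty proper subset of $C_\gamma$, some edge of the tree has exactly one endpoint in $B_\gamma$, and the term has mean zero. If every $B_\gamma$ is empty or equal to $C_\gamma$, the signs multiply to $1$.
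\end{proof}

\begin{lemma}\label{lem:factor}
Let $D$ be non-empty and connected, and let $h=\prod_{u\in D\cup\pa(D)}h_u(x_u)$, with $h_u$ centered for every sink $u$ of $D$. Then $h$ is the weight of a link on $D$. Given an edge $u\to v$ with $v\in D$, the factor at $v$ can be chosen free of $x_u$ in each of these cases: $u$ has another child in $D$; $u\notin D$ and $h_u$ is constant; $u\in D$ and $h_u$ is centered.
\end{lemma}

\begin{proof}
If $u\in D$ and $h_u$ is centered, assign $h_u$ to the factor at $u$. If $u\in D$ and $h_u$ is not centered, then $u$ has a child in $D$; assign $\chi_u$ to the factor at $u$ and $h_u/\chi_u$ to the factor at such a child. If $u\notin D$, assign $h_u$ to the factor at a child in $D$. The factor at $w\in D$ is then a product of one centered function of $x_w$ and functions of parents of $w$. Since the children can be chosen freely, the last assertion follows.
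\end{proof}

\begin{lemma}\label{lem:open}
Fix a model built from links and $\rho>0$. The models obtained by adding links whose factors have total supremum norm below $\rho$ generate a neighborhood of its $\xi$ in $\W$. More precisely, links of total weight $w_D$ can be added on each $D\in\I$ for all small $w=(w_D)\in\W$, and $w\mapsto\xi$ is a polynomial map with a polynomial inverse.
\end{lemma}

\begin{proof}
The space $\W_D$ has a basis of products of the kind in Lemma~\ref{lem:factor}. So $w_D$ is the total weight of $\dim\W_D$ links on $D$ with factors of size $O(\|w_D\|^{1/|D|})$. Add these links. By Lemma~\ref{lem:links} and the identity $\Gamma_Dw_D=w_D$, the coordinate $\xi_D$ changes by $w_D+\Phi_D$. Here $\Phi_D$ is a polynomial in the $w_{D'}$ with $D'\subsetneq D$, and it vanishes at $0$. This triangular map is inverted by recursion on $|D|$.
\end{proof}

\begin{lemma}\label{lem:mono}
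There is $\kappa>0$, depending only on the numbers of levels, with the following property. Suppose that a link $\gamma$ has the factor $e\,a\,r_v$ at $v\in\Pi$, where $e=\pm1$ and $a>0$. Suppose that the other factors at $v$ that depend on $x_{v^-}$ have total supremum norm below $\kappa a$. Then, given $\sigma$, the edge $v^-\to v$ has sign $0$ or $e\sigma_{\gamma,v}$, the latter with positive probability.
\end{lemma}

\begin{proof}
For $k\leq n_v-2$, the number $\beta_k=-\sum_{x\leq k}\chi_v(x)$ is at least $1$. The increments of $\chi_{v^-}$ are also at least $1$. Let $F$ be the distribution function of $\p_v$, and raise $x_{v^-}$ by one level. The factor from $\gamma$ changes $n_vF(k)$ by at least $a$ in absolute value, with sign $-e\sigma_{\gamma,v}$. The other factors change it by less than $2n_v\kappa a$. With $\kappa=1/(2\max_vn_v)$, it follows that $F(k)$ is strictly monotone in $x_{v^-}$, in the direction $-e\sigma_{\gamma,v}$, at all values of the other parents. Its quantiles are therefore monotone in the direction $e\sigma_{\gamma,v}$, and they are non-constant for an interval of values of $\eta_v$.
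\end{proof}

\end{document}
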